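# Which Policy Heads Survive Parameter Sharing in Imperfect-Information Games?

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural versions of counterfactual regret minimization (CFR) are analysed under the assumption that the network fits the cumulative regrets. Actor-Critic Hedge (ACH) does not fit them. It takes one gradient step per iteration, so an advantage observed in one state leaks into every state that shares parameters with it. We ask which policy heads remain no-regret under this leakage. For shift-invariant and scale-invariant heads, we prove that the policy must be a ratio of affine functions of the network outputs. This excludes Hedge and every polynomial variant of Regret Matching (RM) except RM itself. Hedge fails even when the network can represent every policy and its logits are thresholded, and it fails in self-play in a $2\times2$ game. Conversely, RM with a one-sided gate is no-regret in every finite perfect-recall game, provided that the features represent the competing policy. Its bound has no regression error term, has no explicit dependence on the number of states, and allows the features to be learned.

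## 1 Introduction

CFR (Zinkevich et al., 2008) approaches a Nash Equilibrium (NE) of a 2-player zero-sum Imperfect-Information Game (IIG) by running a regret minimizer in each state. With a table, either RM or Hedge can serve. With a network, either can still serve if the regrets are fitted accurately at every iteration (Waugh et al., 2015; D'Orazio et al., 2020).

Fu et al. (2022) prove a guarantee of this kind for their Neural-based Weighted CFR (NW-CFR). They choose Hedge, suggesting that its shift invariance may protect against approximation error. Their practical algorithm, ACH, then replaces the fit by a single gradient step. This changes the nature of the error. Each step mixes the advantages of different states through the Gram matrix of the features. Neither a smaller step size nor a larger batch reduces the mixing.

In this paper, we ask whether any regret minimizer tolerates this mixing. The answer reverses the suggested ranking of Hedge and RM. Our contributions are as follows.

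- We prove a rigidity theorem for shift-invariant and scale-invariant heads (Theorem 1). Among the exponential and polynomial links used in regression CFR, only RM can tolerate parameter sharing.
- We show that the failure occurs in self-play. An arbitrarily small overlap between the two players' features keeps the average policy of the ACH update away from the NE, at every iteration and for all large logit thresholds (Theorem 2).
- We prove that Gated Regret Matching (GRM) tolerates sharing (Theorem 3). With one stochastic gradient step per iteration, it converges at the rate $\tilde O(T^{-1/2})$ if fixed features represent the best responses. It also converges with changing features.

## 2 Notations and Background

### 2.1 Imperfect-Information Games and Nash Equilibrium

We consider finite 2-player zero-sum games with perfect recall and payoffs $u_p\in[-1,1]$, $p\in\{0,1\}$. Player $p$ has states (infosets) $\mathcal S_p$ and acts at most $H$ times. Every state has $n\ge2$ actions, and $\pi(s)$ is a point of the simplex $\Delta_n$. We write $f_p^\pi(s)$ for player $p$'s contribution to the probability of reaching $s$, and $f_{-p}^\pi(s)$ for that of the opponent and chance. The exploitability of a profile is
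$$\epsilon(\pi)=\tfrac12\sum_p\max_{\pi'_p}u_p(\pi'_p,\pi_{-p}).$$
Unmarked norms are Euclidean or Frobenius, and $\mathbf 1$ is the all-ones vector.

### 2.2 Counterfactual Regret Minimization

The instantaneous counterfactual regret is $r_t^c(s)=f_{-p}^{\pi_t}(s)A^{\pi_t}(s,\cdot)\in\mathbb R^n$, where $A^{\pi_t}$ is the advantage. The regret against a policy $\pi'_p$ decomposes as
$$R_{p,T}(\pi'_p):=\sum_{t=1}^T\big[u_p(\pi'_p,\pi_{-p,t})-u_p(\pi_t)\big]=\sum_{t=1}^T\sum_{s\in\mathcal S_p}f_p^{\pi'}(s)\langle\pi'(s),r_t^c(s)\rangle.\tag{1}$$
This standard identity follows by telescoping the history values of $\pi_t$ along a play of $(\pi'_p,\pi_{-p,t})$. The reach-weighted average policy $\bar\pi_T$ satisfies
$$\epsilon(\bar\pi_T)=\frac1{2T}\sum_p\max_{\pi'_p}R_{p,T}(\pi'_p).\tag{2}$$

### 2.3 NW-CFR and ACH

If player $p$ samples with a fixed behavioral policy $\mu$, the sampled advantage $\tilde r_t(s)$ has mean $w(s)r_t^c(s)$, where $w(s)=f_p^\mu(s)>0$. Here $\tilde r_t(s)=0$ in unvisited states. NW-CFR regresses the network output $y(s)\in\mathbb R^n$ on its previous value plus $\tilde r_t(s)$.

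ACH instead takes one gradient step and plays the softmax of $y$. It also applies a threshold $l$, measured from the mean output $\bar y$. A positive advantage for action $a$ is discarded when $y_a-\bar y\ge l$, and a negative one when $y_a-\bar y\le-l$.

## 3 The Motivation of Gated Regret Matching

Write the output as $y_t(s)=W_t\phi_t(s)$, where $W_t$ is the last layer and the features satisfy $\|\phi_t(s)\|\le1$.

**Definition 1.** *A head consists of a link $\sigma:\mathbb R^n\to\Delta_n$ and a gate. The policy is $\pi_t(s)=\sigma(y_t(s))$. Depending on $y_t(s)$ and $\tilde r_t(s)$, the gate sets some coordinates of $\tilde r_t(s)$ to zero, giving $g_t(s)$. The update is*
$$W_{t+1}=W_t+\eta\sum_sg_t(s)\phi_t(s)^\top.\tag{3}$$
*The gate is open on $U\subset\mathbb R^n$ if it discards nothing at outputs in $U$. The update is exact if $\tilde r_t=wr_t^c$.*

With the ACH head, the exact update is the expected last-layer gradient step of synchronous ACH with an exact critic and no entropy loss. For fixed features, stacking the states as rows gives
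$$Y_{t+1}=Y_t+\eta Kg_t,\qquad K_{ss'}=\langle\phi(s),\phi(s')\rangle.\tag{4}$$
A table corresponds to a diagonal $K$. If $K\succ0$, every output matrix is representable, so a failure cannot be blamed on capacity.

We test heads on *one-move games*. Chance draws one of $N$ states uniformly, and the player chooses $a$ and receives $q_t(s,a)\in[-1,1]$. The opponent controls the table $q_t$. Here $w\equiv1$, and
$$r_t^c(s)=\tfrac1N\big(q_t(s)-\langle\pi_t(s),q_t(s)\rangle\mathbf 1\big).$$

**Definition 2.** *A head tolerates sharing if, for all $N$, all fixed features with $K\succ0$ and all initial outputs, there are step sizes $\eta(T)\in(0,1]$ for which exact updates have worst-case regret $o(T)$ in one-move games.*

Some gate is necessary. Take two unit features with inner product $\kappa\in(0,1)$, and let $W_1=0$. Suppose that action 1 is always better by $1$ in the first state and worse by $\kappa/2$ in the second. Without a gate, Equation 4 gives $y_t(2,1)-y_t(2,2)=(t-1)\eta\kappa/4$. Any order-preserving link therefore plays the worse action in the second state with probability at least $1/2$ forever.

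The threshold in ACH can interrupt this particular leak, because a saturated state stops contributing gradients. We will see that this is not enough, and that a different link is needed.

**Definition 3.** *The GRM head uses $\sigma(y)\propto[y]^+$, with the uniform policy if $[y]^+=0$. Its gate discards a negative advantage for action $a$ when $y_a\le0$.*

## 4 Theoretical Properties of Policy Heads

We first determine which links can tolerate sharing. We then turn to self-play, and finally prove the guarantee for GRM. The proofs are in Appendix A.

**Theorem 1.** *Let $U\subset\mathbb R^n$ be a nonempty open convex set on which the gate is open and $\sigma$ is continuous. Consider exact updates in one-move games.*

*(a) Suppose that $U$ and $\sigma|_U$ are invariant under adding multiples of $\mathbf 1$, and that $\sigma$ is not affine on $U$. Fix any non-diagonal $K\succ0$ and any initial outputs in $U$. There is $c>0$ such that, for every $\eta\in(0,1]$ and every $T$, some payoff sequence forces regret at least $cT$.*

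*(b) Suppose that $U$ is a cone in the positive orthant and that $\sigma|_U$ is invariant under positive scaling. Suppose also that no matrix $S\ne0$ satisfies*
$$Sy=(\mathbf 1^\top Sy)\,\sigma(y)\quad\text{for all }y\in U.\tag{5}$$
*Then there are $K\succ0$ on $n^2$ states, a nonempty open set of initial outputs, and $c>0$, such that regret $cT$ can be forced for every $\eta>0$ and every $T$. From one of these initializations, a constant payoff table suffices and the policy never changes.*

Equation 5 says that, off a hyperplane, the policy is $Sy$ divided by its sum. An affine link has the same form, with a constant added to $Sy$. The constant $c$ does not depend on the head outside $U$. In particular, for ACH started at zero, one constant serves all thresholds $l\in[1,\infty]$.

**Corollary 1.** *Consider the links $\sigma_a\propto e^{y_a/\tau}$ with $\tau>0$ and $\sigma_a\propto([y_a]^+)^\nu$ with $\nu>0$. Let the gate be open on a set as in Theorem 1(a) or 1(b), respectively. Only RM, the case $\nu=1$, can tolerate sharing.*

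A fixed number of extra gradient steps does not rescue Hedge. Taking $k$ steps of size $b<1/\|K\|_{\rm op}$ on half the squared regression loss replaces $K$ by $I-(I-bK)^k$. This matrix is positive definite and has the same eigenspaces as $K$. It is therefore non-diagonal, and Theorem 1(a) still applies.

Large adversarial regret need not imply failure in self-play. ACH, however, uses one network for both players, and this alone can cause failure.

**Theorem 2.** *Let $0<\kappa\le1/10$. Consider the $2\times2$ game*
$$u_0=(x-\kappa/100)(z-1/2),$$
*where $x$ and $z$ are the players' probabilities of their first actions. Give their two states unit features with inner product $\kappa$, and run exact updates with the ACH head from $W_1=0$. There is $l_0(\kappa)$ such that*
$$\epsilon(\bar\pi_T)\ge\kappa/2500$$
*for all $l\in[l_0,\infty]$, all $\eta\in(0,1/10]$ and all $T\ge1$.*

We now consider GRM in general IIGs. One or both players use the network, and sums over $p$ and $s$ refer to those players. The features, and any other player's policy, may depend arbitrarily on the past. Writing $\mathbb E_t$ for expectation given everything before the samples of iteration $t$, we require
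$$\langle\pi_t(s),\tilde r_t(s)\rangle=0,\qquad\mathbb E_t\tilde r_t(s)=w(s)r_t^c(s),\qquad\sum_s\|\tilde r_t(s)\|\le G.\tag{6}$$
We also allow weight decay $\lambda\in[0,1]$, which replaces $W_t$ in Equation 3 by $(1-\lambda)W_t$. The function that the features must represent is
$$\rho^{\pi'}(s)=f_p^{\pi'}(s)\,\pi'(s)/w(s).$$

**Theorem 3.** *Run GRM under Equation 6. Let $\delta\in(0,1)$, $m=\min\{T,1/\lambda\}$ and $\iota=\ln(2T/\delta)$. With probability at least $1-\delta$, simultaneously for all $\pi'$ and all matrices $V_1,\dots,V_T$,*
$$\sum_pR_{p,T}(\pi'_p)\le(2B+D+\lambda BT)\Big(\frac{\|W_1\|}\eta+5G\sqrt{m\iota}\Big)+\sum_{t,s}\big(\mathbb E_t\|\tilde r_t(s)\|\big)\,\|\rho^{\pi'}(s)-V_t\phi_t(s)\|,$$
*where $B=\max_t\|V_t\|$ and $D=\sum_{t<T}\|V_{t+1}-V_t\|$. In particular, GRM tolerates sharing.*

The last term measures how well the features could represent the competing policy on sampled states. The algorithm never computes $V_t$, and its outputs need not resemble the regrets.

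**Corollary 2.** *Let both players use GRM with $W_1=0$. On the event of Theorem 3, the following hold.*

*(a) Suppose that $\lambda=0$ and $\phi_t=(\psi,\chi_t)$, where $\psi$ is fixed and $\chi_t$ is trained arbitrarily. If a best-response profile $\pi'$ to $\bar\pi_T$ satisfies $\max_s\|\rho^{\pi'}(s)-V\psi(s)\|\le\varepsilon_0$, then*
$$\epsilon(\bar\pi_T)\le5G\|V\|\sqrt{\iota/T}+G\varepsilon_0/2.$$

*(b) Let $\Phi_t$ have columns $\phi_t(s)$. Suppose that $\Phi_t^\top\Phi_t\succeq\gamma^2I$ for some $\gamma>0$, and that $\sum_{t<T}\|\Phi_{t+1}-\Phi_t\|_{\rm op}\le\Omega\le T-1$. If $\lambda=(1+\Omega)/T$, then*
$$\epsilon(\bar\pi_T)\le\frac{8G\max_{\pi'}\|\rho^{\pi'}\|}{\gamma^2}\sqrt{\frac{(1+\Omega)\iota}{T}}.$$

By part (a), adding a learned branch of any depth cannot destroy the guarantee supplied by a fixed branch. Part (b) needs no fixed branch, and the features may move far from their initialization.

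## 5 A Practical Implementation of GRM

Equation 6 can be met with $2H$ trajectories per iteration. The critic $Q_t$ may be any function with values in $[-1,1]$ that is fixed before sampling.

**Algorithm 1: One iteration of GRM**

1. Set $\pi_t(s)\propto[W_t\phi_t(s)]^+$.
2. For each player $p$ and each $h\le H$, sample a play in which $p$ makes its first $h$ decisions uniformly. All other decisions follow $\pi_t$.
3. If the $h$th decision occurs, let $s$ be its state, $a$ its action and $u$ the final payoff to $p$. Set
$$\hat q=Q_t(s,\cdot)+n\big(u-Q_t(s,a)\big)e_a,\qquad\tilde r_t(s)=\hat q-\langle\pi_t(s),\hat q\rangle\mathbf 1.$$
4. Apply the gate and update $W_t$ once. Update the critic and the features by any method that keeps them bounded as above.

Given the history at $s$, the vector $\hat q$ is unbiased for the action values. Also $\|\tilde r_t(s)\|\le2\sqrt n+2n\sqrt n\le3n^{3/2}$. Hence Equation 6 holds with $w(s)=n^{1-h}$ and $G=6Hn^{3/2}$, however inaccurate the critic is.

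**The cost of depth.** For a pure policy, $\rho^{\pi'}$ can have entries of size $n^{H-1}$. The bound therefore retains the exponential cost of uniform sampling in deep games.

## 6 Related Work

Regression CFR (Waugh et al., 2015), Deep CFR (Brown et al., 2019) and NW-CFR have guarantees that depend on the accuracy of the fitted regrets. Xu et al. (2026) fit discounted and clipped cumulative advantages by bootstrapped regression. The closest study of the choice of link is D'Orazio et al. (2020). They bound the regret of polynomial and exponential links in terms of accumulated approximation errors, and they observe that NeuRD (Hennes et al., 2020) is a one-step instance of their framework. Those bounds do not control the errors of one-step updates. Theorems 1 and 3 separate the links in this regime.

For hidden monotone problems, the effect of the parameterization is removed by preconditioning (Sakos et al., 2023) or by an inner optimization loop (D'Orazio et al., 2025). The latter work also shows that insufficient inner progress can cause divergence. GRM uses neither device. The policy gradient guarantees of Liu et al. (2025) are tabular.

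Several of our ingredients are known. The GRM gate is the clipping in the reduction from experts to coin betting of Orabona & Pál (2016). In a table, it resembles RM$^+$ (Tammelin, 2014). The norm argument comes from Blackwell (1956) and Hart & Mas-Colell (2000), and a kernel version underlies defensive forecasting (Vovk et al., 2005). Path-length bounds go back to Zinkevich (2003), and the sampling by depth follows Bai et al. (2022). Theorem 3 combines these ideas to remove the regression step from neural CFR. That non-integrable update fields can be exploited is also known (Hart & Mas-Colell, 2001). To our knowledge, the resulting restriction on links, the construction in Theorem 1(b), and Theorem 2 are new.

## 7 Conclusions

Hedge and RM are interchangeable in tabular CFR, but they differ once a shared network is updated by single gradient steps. Hedge can then fail with an exact critic and full representational capacity. Gated RM converges without fitting any regrets, and it is the only exponential or polynomial link that tolerates sharing.

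The negative results concern plain gradient steps with fixed features. They contradict neither the conditional theorem nor the experiments of Fu et al. (2022). The positive results concern the average policy under a fixed behavioral policy. We have not evaluated GRM experimentally.

## References

- Y. Bai, C. Jin, S. Mei, T. Yu. Near-optimal learning of extensive-form games with imperfect information. ICML, 2022.
- D. Blackwell. An analog of the minimax theorem for vector payoffs. Pacific J. Math., 1956.
- N. Brown, A. Lerer, S. Gross, T. Sandholm. Deep counterfactual regret minimization. ICML, 2019.
- R. D'Orazio, D. Morrill, J. Wright, M. Bowling. Alternative function approximation parameterizations for solving games. AAMAS, 2020.
- R. D'Orazio et al. Solving hidden monotone variational inequalities with surrogate losses. ICLR, 2025.
- H. Fu et al. Actor-critic policy optimization in a large-scale imperfect-information game. ICLR, 2022.
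- S. Hart, A. Mas-Colell. A simple adaptive procedure leading to correlated equilibrium. Econometrica, 2000.
- S. Hart, A. Mas-Colell. A general class of adaptive strategies. J. Economic Theory, 2001.
- D. Hennes et al. Neural replicator dynamics. AAMAS, 2020.
- M. Liu, G. Farina, A. Ozdaglar. A policy-gradient approach to solving imperfect-information games with best-iterate convergence. ICLR, 2025.
- F. Orabona, D. Pál. Coin betting and parameter-free online learning. NeurIPS, 2016.
- I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. Ann. Probab., 1994.
- I. Sakos et al. Exploiting hidden structures in non-convex games for convergence to Nash equilibrium. NeurIPS, 2023.
- O. Tammelin. Solving large imperfect information games using CFR$^+$. arXiv, 2014.
- V. Vovk, A. Takemura, G. Shafer. Defensive forecasting. AISTATS, 2005.
- K. Waugh, D. Morrill, J. A. Bagnell, M. Bowling. Solving games with functional regret estimation. AAAI, 2015.
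- H. Xu et al. Deep (predictive) discounted counterfactual regret minimization. AAAI, 2026.
- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.
- M. Zinkevich, M. Johanson, M. Bowling, C. Piccione. Regret minimization in games with incomplete information. NeurIPS 20, 2008.

## A Theoretical Properties of Policy Heads

### A.1 Proof for Theorem 1

**Part (a).** The opponent drives the outputs around a rectangle. Every fixed policy earns zero on the circuit, while the learner loses.

By shift invariance, we may ignore the baselines and track $Y_{t+1}=Y_t+(\eta/N)Kq_t$ as long as its rows remain in $U$. Let $M=K^{-1}$. It is non-diagonal, so we may assume $M_{12}\ne0$. The table $q=(N/\eta)M\,\Delta Y$ produces the increment $\Delta Y$, and a policy $\pi$ earns $\langle\pi,M\Delta Y\rangle/\eta$ against it.

Let $y_1,y_2$ be the first two initial rows. For $b_1,b_2\in U$, define
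$$\Gamma=\langle\sigma(b_1)-\sigma(y_1),b_2-y_2\rangle-\langle\sigma(b_2)-\sigma(y_2),b_1-y_1\rangle.$$
Suppose that $\Gamma$ always vanished. Fixing $n$ values of $b_2$ with linearly independent differences $b_2-y_2$ would then express $\sigma(b_1)$ as an affine function of $b_1$. So we can fix $b_1,b_2$ with $\Gamma\ne0$.

Move row 1 from $y_1$ to $b_1$, then row 2 from $y_2$ to $b_2$, then row 1 back, then row 2 back. Use $k$ equal steps on each side. Convexity keeps the rows in $U$. The tables sum to zero, so every fixed policy earns zero. For the same reason, the learner earns zero in the states $s\ge3$.

In states 1 and 2, the terms containing $M_{12}=M_{21}$ sum to $M_{12}\Gamma/\eta$. The diagonal terms telescope between the outward and return sides. The learner's total payoff is therefore
$$\frac1\eta\Big[M_{12}\Gamma-\frac1k\sum_{i=1}^2M_{ii}\langle\sigma(b_i)-\sigma(y_i),b_i-y_i\rangle\Big].$$
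Exchanging the order of the two rows changes the sign of $\Gamma$. We may thus assume $M_{12}\Gamma=-2\gamma<0$.

Set $k=\lceil k_0/\eta\rceil$. Choose $k_0\ge1$, independently of $\eta$, so large that all payoffs have magnitude at most $1/2$ and the bracket is at most $-\gamma$.

If $T\ge4k$, run $\lfloor T/(4k)\rfloor\ge\eta T/(16k_0)$ circuits and then use zero tables. The regret is at least $\gamma T/(16k_0)$.

If $T<4k$, then $\eta T<8k_0$. Choose an action $a$ with $\sigma_a(y_1)\le1/2$. Pay a constant $d\le1/2$ for it in state 1, and pay zero elsewhere. Each row moves by at most $8k_0d$. By continuity, a sufficiently small $d>0$, independent of $\eta$ and $T$, keeps the rows in $U$ and keeps $\pi_t(a|1)\le3/4$. The regret is at least $dT/(4N)$. This proves (a).

*Remark.* A small entropy loss does not prevent this failure. Suppose that an extra shift-invariant loss adds a vector with entries bounded by $\beta\le1/2$ to each state's advantage. The opponent subtracts that vector from the table. The policies are unchanged, and the regret is at least $(c-2\beta)T$.

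**Part (b).** We construct features for which the update merely rescales the outputs.

Consider the matrices $yr^\top$ with $y\in U\cap\Delta_n$ and $r\perp\sigma(y)$. They span $\mathbb R^{n\times n}$. Otherwise, some $S\ne0$ would satisfy $r^\top Sy=0$ for all such pairs. Then $Sy$ would be parallel to $\sigma(y)$, and scaling would give Equation 5.

Choose a basis of $N=n^2$ such matrices, and let $Y$ have the corresponding vectors $y_s$ as its rows. For an output matrix $Z$ and a table $q$, let $E(Z,q)$ have rows $q_s-\langle\sigma(z_s),q_s\rangle\mathbf 1$. The linear map $q\mapsto Y^\top E(Z,q)$ is onto at $Z=Y$, and it depends continuously on $Z$. Hence there are $d,C>0$ with the following property. Whenever $\|Z-Y\|\le d$, the rows of $Z$ lie in $U$, and some table $q(Z)$ with entries bounded by $C$ satisfies
$$Y^\top E(Z,q(Z))=I.\tag{7}$$

Let $E_*=E(Y,q(Y))$, and let $P$ project orthogonally onto the complement of its column space. Put
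$$K=\alpha(YY^\top+\varepsilon P),\qquad\varepsilon=\frac d{2C\sqrt{Nn}},$$
where $\alpha>0$ makes the diagonal entries at most 1. If $v^\top Kv=0$, then $Pv=0$ and $Y^\top v=0$. The first equation gives $v=E_*b$ for some $b$, and the second gives $b=0$. Thus $K\succ0$.

Start from any $Y_1$ with $\|Y_1-Y\|<d$. Let $\gamma=\alpha\eta/(NC)$ and $\theta_t=1+(t-1)\gamma$. We claim that the opponent can maintain $\|Y_t-\theta_tY\|\le\theta_td$.

Given this inequality, the opponent sets $Z=Y_t/\theta_t$ and plays $q(Z)/C$. By scale invariance, $r_t^c=E_t/(NC)$, where $E_t=E(Z,q(Z))$. Equations 4 and 7 give
$$Y_{t+1}=Y_t+\gamma Y+\gamma\varepsilon PE_t.$$
Since $\varepsilon\|E_t\|\le d$, the claim follows by induction.

The rows of $Y$ form a policy. The regret against it in every iteration is
$$\langle Y,r_t^c\rangle=\frac{\operatorname{tr}(Y^\top E_t)}{NC}=\frac n{NC}.$$
Finally, if $Y_1=Y$, then $PE_*=0$ gives $Y_t=\theta_tY$ for all $t$. Both the table and the policy are then constant. $\square$

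### A.2 Proof for Corollary 1

The softmax is analytic, bounded and nonconstant, so it is affine on no open set. For a polynomial link, Equation 5 implies $\mathbf 1^\top S\ne0$. It then implies $(y_1/y_2)^\nu=(Sy)_1/(Sy)_2$ on an open set. Varying only $y_1$ shows that $y_1^\nu$ is a ratio of affine functions on an interval. For $\nu>0$, this forces $\nu=1$. $\square$

### A.3 Proof for Theorem 2

Put $\alpha=\kappa/100$ and $L=2l$. Let $\xi,\zeta$ be the two logit differences, so that $x=1/(1+e^{-\xi})$ and $z=1/(1+e^{-\zeta})$. With two actions, the gate passes both advantages or neither. Equation 4 becomes
$$\xi\leftarrow\xi+\eta(g+\kappa h),\qquad\zeta\leftarrow\zeta+\eta(\kappa g+h).$$
Here $g=z-1/2$, except that a positive value is replaced by zero when $\xi\ge L$, and a negative value when $\xi\le-L$. Likewise $h=\alpha-x$, gated by $\zeta$.

We count each iteration as time $\eta$. The letter $C$ denotes constants depending only on $\kappa$, and $L$ is large compared with them. We use four facts.

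- The speeds of $\xi$ and $\zeta$ are at most $0.6$ and $1.05$. The upward speed of $\zeta$ is at most $0.051$.
- The quantity $J=\zeta-\kappa\xi$ has velocity $(1-\kappa^2)h\le\alpha$.
- If $|\zeta|\ge1$, then $|z-1/2|\ge0.23$.
- We always have $\xi\ge-L-1$, because $g,h\ge0$ whenever $\xi\le-L$.

The trajectory has a short initial phase, after which it cycles through phases A to E.

**Initial phase, until $\zeta\le-1$.** While $-1<\zeta\le0$, we have $-0.232\le g\le0$. At time $\tau\le3.1$, it follows that $\xi\ge-\tau/3$ and $x\ge1/2-\tau/12$. The velocity of $\zeta$ is then at most $-0.499+\tau/12<0$, so $\zeta\le-0.499\tau+\tau^2/24$. This is below $-1$ for $\tau\in[3,3.1]$. The phase therefore ends at a time in $[0.95,3.1]$, with $\xi\ge-2$. Throughout it, $x\ge0.24$ and $z\le1/2$.

**Phase A, until $\zeta>-1$.** The phase starts with $\zeta\le-1$ and $\xi\ge-2$. While $\xi>-L$, the velocity of $\zeta$ is at most $-0.23\kappa+\alpha<0$. If $L=\infty$, the phase never ends. Otherwise its last step must start at $\xi\le-L$, so it ends with $\xi\le-L+1$. Thus $J$ increases by at least $\kappa(L-3)$, and the phase lasts at least $100(L-3)$. Throughout it, $z\le0.27$.

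**Phase B, until $\zeta\ge1$.** Up to time $7/\alpha$, we have $\xi\le-L+C$, and hence $h\ge\alpha/2$. So $J$ rises at speed at least $\alpha/3$, while $\xi$ stays at most 2 below its starting value. After time $\tau$, $\zeta$ has risen by at least $\alpha\tau/3-2\kappa$. The phase therefore lasts at most $7/\alpha$. It ends with $\xi\le-L+C$ and $\zeta\le2$.

**Phase C, until $x>\alpha$.** Here $g\ge0.23$ and $h\ge0$. Both coordinates rise, and $J$ does not decrease. The phase lasts at most $5L$. Since $\xi$ gains at least $L-C$, it ends with $\kappa L-C\le\zeta\le2+0.255L\le L$.

**Phase D, until $\zeta<1$.** Below $L$, $\xi$ rises at speed at least $0.23-\kappa\ge0.13$. A step from $\xi\ge L$ leaves $\xi\ge L-1$. Hence $\xi\ge10$ after time $C$. This happens before the phase ends, because $\zeta$ needs time of order $\kappa L$ to fall to 1. Whenever $\xi\ge1$ and $\zeta>-L$, the velocity of $\zeta$ is at most $0.05+\alpha-0.73<-1/2$. The phase therefore lasts at most $2L+C$.

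**Phase E, until $\zeta\le-1$.** In time $4.1$, $\xi$ falls by less than 3. The preceding velocity bound thus ends the phase within this time. Phase A then restarts with $\xi\ge-2$.

Phases B to E together last at most $7L+C$. For large $L$, this is at most a quarter of the preceding phase A. At every horizon, the mean of $z$ after the initial phase is consequently at most $0.8\cdot0.27+0.2=0.416$.

Direct calculation in the game gives
$$\epsilon(\bar\pi_T)\ge\tfrac14|\bar x-\alpha|+\tfrac\alpha2[1/2-\bar z]^+.$$
If $\eta T\ge100$, including the initial phase gives $\bar z\le0.42$. The second term is then at least $\kappa/2500$. If $\eta T<100$, the initial phase gives $\bar x\ge0.24\cdot0.95/100$. Since $\alpha\le0.001$, the first term exceeds $0.0003>\kappa/2500$. $\square$

### A.4 Proof for Theorem 3

We begin with the property of the GRM head that mixing cannot disturb.

**Lemma 1.** *Let $r\perp\sigma(y)$, and let $g$ be its gated version under GRM. Then $g\ge r$ coordinatewise, $\|g\|\le\|r\|$, and $\langle y,g\rangle\le0$.*

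*Proof.* The gate only replaces negative coordinates by zero, which gives the first two claims. The coordinates with $y_a>0$ contribute $\langle[y]^+,r\rangle=0$ to $\langle y,g\rangle$. Every other coordinate has $y_a\le0\le g_a$. $\square$

We now prove the theorem. Put $Z_t=\sum_sg_t(s)\phi_t(s)^\top$. By Lemma 1 and Equation 6,
$$\|Z_t\|\le G,\qquad\langle W_t,Z_t\rangle=\sum_s\langle y_t(s),g_t(s)\rangle\le0.$$
Thus $\|W_{t+1}\|^2\le(1-\lambda)^2\|W_t\|^2+\eta^2G^2$. Since $\sum_{j=0}^{T-1}(1-\lambda)^{2j}\le m$, we obtain
$$\|W_t\|\le\|W_1\|+\eta G\sqrt m\qquad(t\le T+1).$$

Define $\bar W_1=W_1$ and $\bar W_{t+1}=(1-\lambda)\bar W_t+\eta\,\mathbb E_tZ_t$. Then
$$W_{t+1}-\bar W_{t+1}=\eta\sum_{j\le t}(1-\lambda)^{t-j}(Z_j-\mathbb E_jZ_j).$$
We use the following inequality of Pinelis (1994, Theorem 3.5). If martingale differences in a Hilbert space have norms bounded by constants $b_j$, then their sum has norm at least $r$ with probability at most $2\exp(-r^2/(2\sum_jb_j^2))$. Here $\sum_jb_j^2\le4\eta^2G^2m$ for each $t$. A union bound gives, with probability at least $1-\delta$,
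$$\max_{t\le T+1}\|\bar W_t\|\le\|W_1\|+\eta G\sqrt m\,(1+2\sqrt{2\iota})\le\|W_1\|+5\eta G\sqrt{m\iota}.\tag{8}$$

The rest of the argument is pathwise, so it holds for all comparators at once. Let $\bar g_t=\mathbb E_tg_t$ and $\rho=\rho^{\pi'}\ge0$. Lemma 1 gives $\bar g_t(s)\ge w(s)r_t^c(s)$. By Equation 1,
$$\sum_pR_{p,T}(\pi'_p)\le\sum_{t,s}\langle\rho(s),\bar g_t(s)\rangle=\sum_t\langle V_t,\mathbb E_tZ_t\rangle+\sum_{t,s}\langle\rho(s)-V_t\phi_t(s),\bar g_t(s)\rangle.$$
Since $\|\bar g_t(s)\|\le\mathbb E_t\|\tilde r_t(s)\|$, the last sum is at most the approximation term in the theorem. Summation by parts gives
$$\eta\sum_t\langle V_t,\mathbb E_tZ_t\rangle=\langle V_T,\bar W_{T+1}\rangle-\langle V_1,\bar W_1\rangle+\sum_{t=2}^T\langle V_{t-1}-V_t,\bar W_t\rangle+\lambda\sum_t\langle V_t,\bar W_t\rangle.$$
The right side is at most $(2B+D+\lambda BT)\max_t\|\bar W_t\|$. Equation 8 completes the bound.

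For fixed features with $K\succ0$, every $\rho^{\pi'}$ equals $V\phi$ for some $V$, with $\|V\|$ bounded uniformly in $\pi'$. For exact updates, $W_t=\bar W_t$. Taking $\lambda=0$ and $\eta=1$ gives regret $O(\sqrt T)$, so GRM tolerates sharing. $\square$

### A.5 Proof for Corollary 2

For (a), take $V_t=(V,0)$ in Theorem 3. Then $D=0$, and the approximation term is at most $TG\varepsilon_0$. Equation 2 gives the result.

For (b), let $\rho$ have columns $\rho^{\pi'}(s)$ for a best-response profile $\pi'$, and take $V_t=\rho\Phi_t^\dagger$, where $\dagger$ denotes the pseudoinverse. The approximation term vanishes, and $B\le\|\rho\|/\gamma$. For matrices $X,Y$ of full column rank,
$$Y^\dagger-X^\dagger=-Y^\dagger(Y-X)X^\dagger+Y^\dagger Y^{\dagger\top}(Y-X)^\top(I-XX^\dagger).$$
Hence $D\le2\|\rho\|\Omega/\gamma^2$. Since $\gamma\le1$,
$$2B+D+\lambda BT\le3\|\rho\|(1+\Omega)/\gamma^2.$$
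Substituting $m=T/(1+\Omega)$ into Theorem 3 and applying Equation 2 proves the claim. $\square$
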